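# Undecidability in event-triggered consensus with periodic undirected interactions: A counter-machine approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single integrators that run event-triggered average consensus over an undirected, periodic, persistently exciting graph. Known results bound the residual disagreement, the convergence rate and the inter-event times. We show that no algorithm can determine these quantities from the weights and a given initial state. With a *static* trigger and 11 agents, it is undecidable whether the network reaches exact consensus in finite time or stays away from consensus forever. With a *dynamic* trigger and 16 agents, the known rate bound is attained on an open set of initial states, and it is undecidable whether a given network exceeds it. When the threshold decays faster than the continuously communicating network converges, the existence of a positive minimum inter-event time is also undecidable. Finally, for a growing number of agents, the static problem is PSPACE-hard even under small errors in the switching times. The results concern prescribed initial states, not the worst case over all of them.

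## 1. Introduction

Connected tanks level out, and sensors that average their readings come to agree. Local averaging is among the most predictable of collective behaviours. One might expect it to remain predictable when each agent saves effort by reporting its state only after the state has changed enough. We show that this expectation fails when the links vary in time.

Seyboth et al. (2013) analysed constant and exponentially decaying reporting thresholds on fixed graphs. Arun Kumar, Chowdhury, Srikant and Raisch (2017) treated persistently exciting time-varying graphs. They obtained a residual ball for the static trigger, a convergence rate for the dynamic trigger, and a lower bound on inter-event times. Other sufficient conditions for switching graphs appear in Kia et al. (2015) and Cheng et al. (2020); see Nowzari et al. (2019) for a survey. We ask whether a finer analysis, allowed to use all the weights and the initial state, could make the three guarantees of Arun Kumar et al. exact. For each of them the answer is no.

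Complicated behaviour is known in nearby models. Hysteretic quantized consensus can have limit cycles (Ceragioli et al., 2011), and event-triggered linear systems can generate chaotic traffic (Gleizer and Mazo, 2022). Undecidability is classical for piecewise affine and hybrid systems (Koiran et al., 1994; Asarin et al., 1995; Blondel and Tsitsiklis, 1999), where the switching surfaces can be designed freely.

The closest result is that of Chazelle (2012), who simulates Turing machines by averaging over *directed* graphs that *depend on the state*. The bidirectional systems of his model converge to fixed points. Our graphs are undirected and follow a timetable that ignores the state, so the standard trigger is the only nonlinearity. We know of no earlier undecidability result for this model. We borrow the encoding of a counter $m$ by $2^{-m}$ from hybrid automata (e.g. Henzinger et al., 1998). For the dynamic trigger we also use negated copies and homogeneous coordinates, as Chazelle does.

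Section 2 collects preliminaries, and Sections 3 and 4 describe the network and its triggers. Section 5 contains the results and proofs, Section 6 gives two numerical examples, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Graphs and schedules

The underlying graph is the complete graph on $n$ nodes, with incidence matrix $D$. A diagonal matrix $W(t)\ge0$ holds the edge weights, and $L(t)=DW(t)D^\top$. Unmarked norms are Euclidean.

A *schedule* is a periodic, piecewise constant $W$ with rational values and rational switching times. We describe it as a list of *slots*, during each of which $W$ is constant. The *integrated weight* of an edge in a slot is its weight times the length of the slot.

### 2.2 Persistence of excitation

The weights are *persistently exciting* if there are $\mu_1,\mu_2,T>0$ such that
$$\mu_1I\le\int_t^{t+T}W(s)W(s)^\top ds\le\mu_2I\qquad\text{for all }t\ge 0 .$$
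A schedule is *admissible* if every edge has positive weight in some slot. It is then persistently exciting, and so is its restriction to any spanning tree.

### 2.3 Counter machines

A two-counter machine has instructions $1,\dots,q$ of the three kinds in the table below. There is such a machine for which the set
$$\mathcal H=\{m\in\mathbb N:\text{ it halts when started at instruction 1 with counters }(m,0)\}$$
is undecidable (Minsky, 1967, Ch. 14). We fix one and rewrite it as a cyclic list of steps.

The steps act on $v=(p,a,b)$, where counters $(m_1,m_2)$ are stored as $a=2^{-m_1}$ and $b=2^{-m_2}$. A step $[g:\text{action}]$ performs its action if the affine *guard* $g$ satisfies $g(v)=1$, and otherwise does nothing.

For instruction $i$, let $y\in\{a,b\}$ store the counter concerned, and let $d_j\in\{1,\dots,q\}$ be congruent to $j-i$ modulo $q$. Block $i$ consists of $[1:p\leftarrow p+1]$, followed by these steps:

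| Instruction $i$ | Steps |
|---|---|
| increment and go to $j$ | $[p:y\leftarrow y/2]$, $[p:p\leftarrow p-d_j]$ |
| if zero go to $j$, else decrement and go to $j'$ | $[p+2y-2:p\leftarrow p-d_j]$, $[p:y\leftarrow2y]$, $[p:p\leftarrow p-d_{j'}]$ |
| halt | $[p:\text{stop}]$ |

**Lemma 1.** *Run blocks $1,\dots,q$ cyclically from $v=(0,2^{-m},1)$. The action "stop" is performed if and only if $m\in\mathcal H$. Until then, $p\in\{1-q,\dots,1\}$, $a,b\in\{1,\frac12,\frac14,\dots\}$, and every guard either equals $1$ or lies in $[-q-1,0]$.*

*Proof.* If $p\le0$ after the first step of a block, the remaining guards are nonpositive and nothing happens. If $p=1$, the block executes its instruction, because $2y-1$ equals $1$ for a zero counter and is nonpositive otherwise. A jump to $j$ leaves $p=1-d_j$. Hence $p$ next equals $1$ after $d_j$ further blocks, that is, in block $j$. The claims follow by induction. ∎

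## 3. Network Model

With continuous communication, the single-integrator network is
$$\dot x=-kL(t)x. \tag{1}$$
The average $\bar x$ is conserved, and the edge states $x_e=D^\top x$ satisfy $\|x_e\|^2=n\|x-\bar x\mathbf 1\|^2$.

Let $\alpha(W)$ be the exact exponential rate of (1). It is the supremum of the numbers $\alpha$ for which some constant $C$ gives $\|x_e(t)\|\le Ce^{-\alpha(t-s)}\|x_e(s)\|$ for all solutions and all $t\ge s$.

## 4. Event-Triggered Control

Agent $i$ now communicates through its last broadcast value $\hat x_i$:
$$\dot x=-kL(t)\hat x,\qquad \hat x(0)=x(0). \tag{2}$$
It *fires*, setting $\hat x_i=x_i$, at the instant when $|\hat x_i-x_i|$ is about to exceed a threshold. The threshold is

1. $c$ for the **static trigger**;
2. $ce^{-\beta t}$, with $\beta>0$, for the **dynamic trigger**.

Our proofs also hold if agents fire on reaching the threshold. We set $k=c=1$, and $\beta=\ln(4/3)$ in the dynamic case. Other values amount to rescaling states, time and weights.

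Since $\|\dot x\|\le\|L\|(\|x\|+\sqrt n)$, velocities are bounded on bounded time intervals. The threshold is bounded away from zero there, so events do not accumulate in finite time.

For a solution of (2), define the residual disagreement and the convergence rate by
$$\varrho=\limsup_{t\to\infty}\|x_e(t)\|,\qquad \nu=\liminf_{t\to\infty}\frac{-\ln\|x_e(t)\|}{t}.$$
Let $\tau_*$ be the infimum of the times between consecutive events of the same agent.

**Theorem 1** (Arun Kumar et al., 2017, Theorem 2). *Suppose the weights are bounded and a spanning tree is persistently exciting. Under the static trigger, $\varrho$ is at most an explicit constant determined by the graph, $k$, $c$ and the excitation constants. Under the dynamic trigger with $\beta<\alpha(W)$, one has $\nu\ge\beta$. In both cases $\tau_*>0$.*

The inter-event clause of that theorem is printed with the opposite inequality for $\beta$. We have stated the condition used in its proof. Theorem 1 serves only for comparison below.

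### 4.1 Inter-event times and the rate

**Lemma 2.** *For an admissible schedule and the dynamic trigger, $\tau_*>0$ implies $\nu\ge\beta$.*

*Proof.* The jumps of $\hat x_i$ after time $t$ have total size at most $e^{-\beta t}/(1-e^{-\beta\tau_*})$. So $\hat x$ and $x$ tend to a common limit $x_\infty$, with error $O(e^{-\beta t})$. Integrating (2) over a period $T$ and passing to the limit gives $\big(\int_0^TL\big)x_\infty=0$. This matrix is the Laplacian of a connected graph, so $D^\top x_\infty=0$. ∎

## 5. Consensus Analysis

**Theorem 2** (static trigger). *Let $n=11$ and $x(0)=(1,1,-1,-1,0,\dots,0)^\top$. There is a computable family $(W_m)_{m\in\mathbb N}$ of time shifts of one admissible schedule, with weights in $\{0,1\}$, such that:*

1. *if $m\in\mathcal H$, the agents reach exact consensus in finite time and stop broadcasting;*
2. *if $m\notin\mathcal H$, then $\|x_e(t)\|\ge\sqrt{44/3}$ for all large $t$, and broadcasting never stops.*

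**Theorem 3** (dynamic trigger). *Let $n=16$ and $0<\epsilon<1$. There are a nonempty open set $\Omega\subset\mathbb R^{16}$ and computable families $(W'_m)$, $(W''_m)$ of admissible schedules such that the following hold for every $x(0)\in\Omega$.*

1. *One has $\beta<\alpha(W'_m)$. Under $W'_m$, exact consensus is reached in finite time if $m\in\mathcal H$, and $\nu=\beta$ if $m\notin\mathcal H$.*
2. *One has $\alpha(W''_m)\le\epsilon\beta$. Under $W''_m$, $\nu\le\epsilon\beta$ and $\tau_*=0$ if $m\in\mathcal H$, while $\nu=\beta$ and $\tau_*\ge\frac12$ if $m\notin\mathcal H$.*

**Note.** Consider algorithms whose input is an admissible schedule and a rational initial state. Since $\mathcal H$ is undecidable, the three parts of Theorem 1 have the following limits.

- No algorithm bounds $\varrho$ from above within a finite factor, or within an additive error of $3$.
- The bound $\nu\ge\beta$ is attained, and no algorithm decides whether it is strict, even when $\beta<\alpha(W)$.
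- The condition $\beta<\alpha(W)$ is not necessary for a given solution to have $\tau_*>0$, and no decidable condition is both necessary and sufficient.

### 5.1 Proof of Theorem 2

The construction stores numbers in the errors $x_i-\hat x_i$ and reads them through the event times.

We write the state of an agent as $(x_i,\hat x_i)$. An agent is *low* if $\hat x_i=0$. It *holds* $y$ in state $(y,0)$, is *empty* in state $(0,0)$, and is a *token* in state $(1,1)$. An edge between low agents has no effect.

The symbol $XY$ denotes a slot of length $1$ in which only the edge between agents $X$ and $Y$ is on. We write $XY[\tau]$ for a slot of length $\tau$, and $X\{Y,Y'\}$ when both edges are on. All active weights equal $1$.

Join two agents in states $(y,1)$ and $(z,0)$, where $0<y\le1$, $0\le z<1$ and $y+z\ne1$. Mass flows at unit rate until one of them fires, at time $\min(y,1-z)<1$, and then the flow stops. The result is
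$$
(y,1),(z,0)\ \longmapsto\
\begin{cases}(0,0),\ (y+z,0)&\text{if }y+z<1,\\ (y+z-1,1),\ (1,1)&\text{if }y+z>1.\end{cases}\tag{3}
$$

Suppose $A$ is a token, $X$ holds $y\in(0,1)$ and $F$ is empty. The sequence $\mathrm{Lift}(X,F)$ consists of the five slots below, whose effects follow from (3).

| After slot | $A$ | $X$ | $F$ |
|---|---|---|---|
| $AX$ | $(y,1)$ | $(1,1)$ | $(0,0)$ |
| $AF$ | $(0,0)$ | $(1,1)$ | $(y,0)$ |
| $XF$ | $(0,0)$ | $(y,1)$ | $(1,1)$ |
| $XA$ | $(y,0)$ | $(0,0)$ | $(1,1)$ |
| $FA$ | $(1,1)$ | $(0,0)$ | $(y,1)$ |

It restores the token and leaves $F$ ready to deliver exactly $y$.

**Registers.** Take $r\ge4$ *register* agents and seven further agents $A,F,G,S,Z_1,Z_2,Z_3$. For an integer $M\ge1$, put $h=1/(4r)$ and $\sigma=h/(8M)$. A configuration is *standard* if:

- $A$ is a token, $F$ and $G$ are empty, and each $Z_i$ holds $-2/3$;
- each register $X$ holds $h+\sigma v_X$, where its *value* $v_X$ lies in $[-M,M]$;
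- $S$ holds $1$ minus the total held by the registers.

Each register then holds between $7h/8$ and $9h/8$, and $S$ holds more than $1/2$.

**Lemma 3.** *Let $X\ne Y$ be registers and let $\theta$ be rational. Each of the operations*
$$v_Y\leftarrow v_Y+\theta,\qquad v_Y\leftarrow\min(v_Y,\theta)\ \ (|\theta|\le M),\qquad v_Y\leftarrow v_Y/2,\qquad v_Y\leftarrow v_Y\pm v_X$$
*is performed on standard configurations by a sequence of at most 25 slots, provided the result lies in $[-M,M]$. The sequence does not depend on the register values.*

*Proof.* Some register takes no part in the operation, so the mass being redistributed is less than $1$. Outside the lifts, therefore, no receiving agent fires.

Let $U,V$ be distinct agents among the registers and $S$. For $0<\tau<x_U$, the sequence
$$\mathrm{Move}(U,V,\tau):\qquad \mathrm{Lift}(U,F),\ FV[\tau],\ FU$$
transfers $\tau$ from $U$ to $V$. Moving $\sigma|\theta|\le h/4$ between $S$ and $Y$ adds $\theta$ to $v_Y$.

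For the minimum, use $\mathrm{Lift}(Y,F)$, $FY[h+\sigma\theta]$, $FS$. Agent $Y$ gets back $\min(x_Y,h+\sigma\theta)$, and any remainder goes to $S$. If $F$ reaches $0$ exactly as the slots change, it fires at that instant, since the next slot continues to drain it.

For halving, $\mathrm{Lift}(Y,F)$ followed by $F\{Y,S\}$ leaves $Y$ holding $h/2+\sigma v_Y/2$. Then apply $\mathrm{Move}(S,Y,h/2)$.

For the last operation, take $\{U,V\}=\{Y,S\}$ and use
$$\mathrm{Lift}(X,F),\ \ \mathrm{Lift}(U,G),\ \ F\{X,G\}[5h/4],\ \ GU,\ \ \mathrm{Lift}(F,G),\ \ GV. \tag{4}$$
Let $y=h+\sigma v_X$. At the start of the slot of length $5h/4$, both $F$ and $G$ broadcast $1$, so nothing flows between them. Agent $F$ returns $y$ to $X$ and fires at time $y$.

Now $F$ is low. The edge $FX$ has no further effect, and for the rest of the slot $G$ feeds $F$. The amount delivered is
$$5h/4-y=h/4-\sigma v_X\in[h/8,3h/8],$$
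which is less than $G$ carries. The remaining slots return the rest of $G$ to $U$ and pass the content of $F$ to $V$.

Thus (4) transfers $h/4-\sigma v_X$ from $U$ to $V$ and leaves $X$ unchanged. Following it by $\mathrm{Move}(V,U,h/4)$ gives a net transfer of $\sigma v_X$ to $U$. This is addition if $U=Y$, and subtraction if $V=Y$. ∎

**Lemma 4.** *For each register $Y$ there is a sequence $\mathrm{Test}(Y)$ of $O(r)$ slots with the following effect on a standard configuration. If $v_Y<\frac12$, the configuration is unchanged. If $v_Y>\frac12$, every agent becomes empty.*

*Proof.* The sequence has three parts.

1. $AY[1-h-\sigma/2]$, $YS$, $YG$.
2. $\mathrm{Lift}(Y,F)$, $FY$.
3. For each $X$ among the registers and $G$, perform $\mathrm{Lift}(X,F)$ with $S$ in place of $A$, followed by $F\{Z_1,Z_2,Z_3\}$. Finish with $S\{Z_1,Z_2,Z_3\}$.

Let $y=h+\sigma v_Y$. If $v_Y<\frac12$, the first slot ends before $Y$ fires, so $YS$ and $YG$ have no effect. By (3), the first slot of part 2 then produces the first row of the Lift table. Part 2 therefore restores the original configuration. Part 3 involves only low agents and has no effect.

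If $v_Y>\frac12$, then $Y$ becomes a token in the first slot, leaving $A$ in state $(y,1)$. The next two slots make $S$ a token, put its former content in $G$, and empty $Y$. The first slot of part 2 empties $A$ and returns $y$ to $Y$. The rest of part 2 involves only low agents.

At this point $S$ is a token, $A$ and $F$ are empty, and $G$ and the registers hold positive amounts with sum $1$. Part 3 divides these amounts, and then the token, equally among the $Z_i$. Each $Z_i$ receives $2/3$ without firing and so becomes empty. ∎

**The schedule.** Take $r=4$ and $M=q+4$, with registers for $p,a,b$ and a scratch value $u$. Label the agents so that initially $x_A=x_F=1$ and $x_G=x_S=-1$. One period has three phases.

*Loading.* For each register $X$, beginning with that of $a$, use $FX[h+\sigma v_X]$, with values $(p,a,b,u)=(0,1,1,0)$. Next turn on the six edges between $\{G,S\}$ and $\{Z_1,Z_2,Z_3\}$ for one time unit. After time $1/3$, both $G$ and $S$ fire and become empty, and each $Z_i$ holds $-2/3$. The slot $FS$ then produces a standard configuration. In later periods this phase involves only low agents and has no effect.

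*Computing.* Perform blocks $1,\dots,q$ once. The step $[p:\text{stop}]$ is Test applied to the register of $p$. By Lemma 1, every other step adds $\kappa\max(f(v),0)$ to one coordinate, where $2\kappa$ is an integer. Indeed, take $f=g$ for changes of $p$. For halving or doubling $y$, take $f=p+y-1$, with $\kappa=-\frac12$ or $\kappa=1$.

Lemma 3 realizes such a step as follows.

- Clear $u$ by $u\leftarrow\min(u,-M)$ and $u\leftarrow u+M$.
- Accumulate $-f(v)$ in $u$.
- Replace $u$ by $\min(u,0)/2$.
- Add $u$ to the coordinate, or subtract it, $2|\kappa|$ times.

All intermediate values lie in $[-M,M]$.

*Exciting.* Choose a register $Y$ and perform $\mathrm{Lift}(Y,F)$, $FY$. After the second slot of the lift, insert a slot with all edges not containing $Y$. At the end, append a slot with all edges not containing $A$. Both extra slots join only low agents, so the phase leaves the configuration unchanged. Together with $AY$ they cover every edge, so the schedule is admissible.

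Call this schedule $W$, and put $W_m(t)=W(t+\sigma(1-2^{-m}))$. The shift shortens the very first slot, so that $a=2^{-m}$ is loaded.

If $m\in\mathcal H$, Lemmas 1 and 4 give $x=\hat x=0$ after a finite time, and this state never changes. Otherwise the computation, and with it the firing, continues forever. The three $Z_i$ stay at $-2/3$ and $\bar x=0$, so $\|x_e\|^2\ge11\cdot3\cdot\frac49=\frac{44}3$. ∎

### 5.2 Proof of Theorem 3

Put $\gamma=3/4$, so that the threshold is $\gamma^t$. The dynamics commute with a common translation of all states, so we assume $\bar x=0$. During the simulation, agents fire only while all edges are off, when the falling threshold reaches their errors. A guard is evaluated by whether this happens early or late.

**Pairs.** Divide the agents into two *banks* of four pairs. A pair $(j^+,j^-)$ has *amplitude* $z_j$ if $x_{j^\pm}=\pm z_j$. Its broadcast amplitude $\hat z_j$ is defined likewise. The pair is *asleep* if $\hat z_j=0$. We use two operations, whose effects add as long as no agent fires.

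- An integrated weight $w$ on the *inner edge* $j^+j^-$ lowers $z_j$ by $2w\hat z_j$.
- To *read* source pairs into sleeping target pairs with a matrix $C$, join source $j^\pm$ to target $l^\pm$ if $C_{lj}>0$, and to $l^\mp$ if $C_{lj}<0$, with integrated weight $|C_{lj}|$. This adds $C\hat z$ to the target amplitudes and lowers $z_j$ by $\hat z_j\sum_l|C_{lj}|$.

**Encoding.** Let $M=q+4$, $\zeta=1/(100M)$ and $\xi=(1,p,a,b)^\top$. For a step with guard $g$, define the $4\times4$ matrix $H$ by
$$(H\xi)_j=1+\zeta\big(g(v)-\tfrac12\big)+\frac{\zeta}{4M}\,\xi_j\qquad(v\in\mathbb R^3).$$
Every guard satisfies $g(1,1,1)=1$. So $H$ is $\frac{\zeta}{4M}I$ plus a rank-one matrix of trace $1+\zeta/2$, and is invertible.

If $|\mu-1|\le\zeta/10$, Lemma 1 shows that the entries of $z=\mu H\xi$ satisfy
$$1<z_j\le1.02\ \text{ if }g(v)=1,\qquad 0.98\le z_j<1-\zeta/8\ \text{ if }g(v)\le0. \tag{5}$$

The action of the step is a linear map $\xi\mapsto\Phi\xi$. For "stop" we take $\Phi=0$ in part 1 and $\Phi=10^6I$ in part 2. Let $H'$ be the encoding matrix of the next step. With $\delta=\gamma^N$, put
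$$C_0=\delta H'H^{-1},\qquad C_1=\delta H'(\Phi-I)H^{-1}.$$
Fix an integer $N\ge\max\{26,\ \ln(1000)/(\epsilon\beta)\}$ so large that, for every step, the absolute values of all entries of $C_0$ and $C_1$ sum to at most $0.01$.

**One stage.** Each step occupies a *stage* of length $N$. Within a stage we use local time $t\in[-20,N-20]$ and rescale the states so that the threshold is $\gamma^t$. One bank is the source and the other is the target, and they exchange roles after each stage. A period runs through the list of steps twice, so that the roles repeat.

Apart from the loading slots described later, edges are on only as follows.

| Interval | Operation |
|---|---|
| $[0,\zeta/8]$ | read with $C_1$ |
| $[\frac12,1]$ | read with $C_0$; inner source edges, integrated weight $\frac13$ |
| $[2,3]$ | inner source edges, integrated weight $\frac12$ |
| $[5,6]$ | all edges, weight $\omega$ |

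Here $\omega=N$ in part 1 and $\omega=1/16$ in part 2. The last slot makes the schedules admissible. We show that the following property passes from each stage to the next, with the same $\mu$, until "stop" is performed.

> (I) At local time $-1$, all pairs are asleep, the source amplitudes are $\mu H\xi$, and the target amplitudes are $0$.

If $g(v)=1$, then by (5) all source agents fire during $(-\frac12,0)$. Otherwise they fire during $(\zeta/8,\frac12)$, because $\gamma^{\zeta/8}>1-\zeta/8$ and $\gamma^{1/2}<0.98$. So the first reading takes effect exactly when the guard holds, and the second always does.

The target amplitudes stay below $0.011<\gamma^6$ in absolute value, so the targets sleep through time $6$. From time $1$ their amplitudes are
$$\delta\mu H'\xi',\qquad\text{where }\xi'=\Phi\xi\text{ if }g(v)=1,\text{ and }\xi'=\xi\text{ otherwise}. \tag{6}$$

By time $1$, source pair $j$ has lost between $\frac23z_j$ and $(\frac23+0.01)z_j$. Its error has grown monotonically to a value in $(0.65,0.70)\subset(\gamma^2,\gamma)$. It therefore fires next during $(1,2)$, with a remaining amplitude in $(0.31,0.35)\subset(\gamma^5,\gamma^3)$.

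The slot $[2,3]$ brings that amplitude exactly to $0$ without an event. The pair then fires during $(3,5)$ and falls asleep. Now $\hat x=0$, so the slot $[5,6]$ has no effect.

Passing to the next stage divides amplitudes by $\delta$. Unless "stop" was performed, (5) and (6) give new source amplitudes $\mu H'\xi'$ of at most $1.02<\gamma^{-1}$. All pairs remain asleep until the next local time $-1$, which proves (I).

**Loading from an open set.** Let $x^*$ give every pair amplitude $\frac12$, and put
$$\Omega=\{x:\|x-x^*\|_\infty<\zeta/20\}.$$
Let agents $1,2$ form a pair of the first target bank, with $x_1^*=\frac12$. Put $\mu=x_1(0)-x_2(0)$, so that $|\mu-1|<\zeta/10$.

We add two slots to the first stage of each period. We describe them in the original time and units, in which local time $-1$ is $t=19$ and the unit of the stage is $\gamma^{20}$.

On $[0,1]$, give weight $1/16$ to every edge except $\{1,2\}$. Since $\bar x=0$, this produces $x_1=-x_2=\mu/16$ and $x_i=0$ for $i\ge3$. Every agent moves by an amount in $(0.43,0.51)\subset(\gamma^3,\gamma)$. So none fires during the slot, and all fire during $(1,3)$.

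On $[3,4]$, read the pair $(1,2)$ into the first source bank with the column
$$C=16\gamma^{20}H\,(1,0,2^{-m},1)^\top .$$
Its entries are positive and sum to less than $1$. In the same slot, give the edge $\{1,2\}$ integrated weight $(1-\sum_lC_l)/2$. The source bank receives $\gamma^{20}\mu H\xi$ and stays asleep. The pair $(1,2)$ reaches amplitude $0$ with error $\mu/16\in(\gamma^{10},\gamma^9)$, so it falls asleep during $(9,10)$.

Thus (I) holds in the first stage. In later periods of the simulation, these two slots occur while $\hat x=0$ and have no effect. They contain the only dependence on $m$, and all data are rational and computable.

**The case $m\notin\mathcal H$.** Property (I) holds in every stage. In stage units, $\|x\|$ is bounded above and below by positive constants, so $\nu=\beta$. The firing windows found above are at least $\frac12$ apart, so $\tau_*\ge\frac12$.

**The rest of part 1.** If $m\in\mathcal H$, then (6) vanishes in the stage that performs "stop", and $x=\hat x=0$ from its local time $5$ onwards.

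In the continuous system (1), no slot increases $\|x-\bar x\mathbf 1\|$, and the slot $[5,6]$ multiplies it by $e^{-16N}$. Hence $\alpha(W'_m)\ge16>\beta$.

**The rest of part 2.** Over any stage, $\int\|L\|\,dt<6$. The two loading slots contribute at most $1$ and $2$, the readings $0.02$, the inner edges $\frac23+1$, and the last slot $1$. In particular $\alpha(W''_m)\le6/N\le\epsilon\beta$.

Let $y_s$ and $\theta_s$ be $\|x\|$ and the threshold at the start of stage $s$, in the original units. Throughout that stage, $\|\dot x\|\le\|L\|(\|x\|+4\theta_s)$, whatever events occur. Grönwall's inequality gives
$$y_{s+1}\ge e^{-6}y_s-4\theta_s .$$
If $y_s\ge4000\,\theta_s$, it follows that $y_{s+1}\ge y_s/1000$. Since $\theta_{s+1}=\delta\theta_s$ and $\delta\le\gamma^{26}<10^{-3}$, we then also have $y_{s+1}\ge4000\,\theta_{s+1}$.

Suppose $m\in\mathcal H$. At the start of the stage after "stop", (6) gives eight agents with states of absolute value at least $0.98\cdot10^6$, in units in which the threshold is $\gamma^{-20}<316$. So $y_s\ge4000\,\theta_s$ there. From then on $\|x\|$ falls by a factor of at most $1000$ per stage, and
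$$\nu\le\ln(1000)/N\le\epsilon\beta<\beta .$$
Lemma 2 now gives $\tau_*=0$. ∎

### 5.3 Switching Topologies with Inexact Timing

Theorem 2 stores unbounded counters and relies on exact switching times. Computational hardness survives when the timing is inexact.

**Corollary 1.** *There is an absolute constant $\eta_0>0$ for which the following problem is PSPACE-hard. The input is $n$ and an admissible schedule with weights in $\{0,1\}$. The trigger is static and $x(0)=(1,1,-1,-1,0,\dots,0)^\top$. A perturbation may change the length of every slot, independently at each occurrence, by at most $\eta_0/n$. One must distinguish between two promised cases:*

1. *exact consensus is reached in finite time under every perturbation;*
2. *$\|x_e(t)\|\ge\sqrt{4n/3}$ for all large $t$ under every perturbation.*

*Proof.* The transition function of a polynomial-space machine has a polynomial-size Boolean circuit. Hence it is PSPACE-hard to decide whether a cyclically repeated list of NAND assignments, started from given bits, ever ends a pass with a designated flag equal to $1$.

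Use the construction of Section 5.1 with $M=11$, one register for each bit, and two scratch registers $u,u'$. Implement $Y\leftarrow\mathrm{NAND}(X,X')$ by
$$u\leftarrow\min(5-3v_X-3v_{X'},\,1),\qquad u'\leftarrow\min(-u,0),\qquad v_Y\leftarrow-u' .$$
Before assigning to a register, clear it by taking its minimum with $-10$ and adding $10$. A gate uses a bounded number of the operations of Lemma 3. If its inputs are within $\frac1{10}$ of bits, its unperturbed output is exactly the correct bit. Apply Test to the flag after each pass.

Now perturb the slot lengths by at most $\eta\le\sigma/10$. Every amount lifted stays in $[h/16,1-h/16]$, and all flow in a slot of nominal length $1$ ends by time $1-h/16$. These slots are therefore unaffected.

Each operation of Lemma 3 contains at most two other slots. They alter the value of its output by at most $2\eta/\sigma$ and alter no other register. The operations are Lipschitz, so the output error of a gate is at most an absolute constant times $\eta/\sigma$. Loading errors are at most $\eta/\sigma$.

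Since $\sigma=1/(352r)$ and $r<n$, a small absolute $\eta_0$ keeps every stored bit within $\frac1{10}$ of its correct value for all time. The decision level $\frac12$ of Test moves by at most $\frac1{10}$, so Test also decides correctly.

Finally, the registers and $S$ still hold exactly $1$ in total, and each $Z_i$ holds exactly $-2/3$. Lemma 4 therefore gives exact consensus if the flag is set. Otherwise the $Z_i$ never move after loading, and $\|x_e\|^2\ge4n/3$. ∎

## 6. Examples

The two basic mechanisms can be checked by hand.

For the static trigger, take $h=0.0625$, $x_X=0.066$ and $x_Y=0.060$, and apply (4) with $U=Y$. In the slot of length $0.078125$, agent $F$ fires at time $0.066$ and then draws $0.012125$ from $G$. After the final move of $h/4$, agent $Y$ holds $0.0635=0.066+0.060-h$. The two register values have been added, although $X$ never broadcast its content.

For the dynamic trigger, take one pair with $x=\hat x=(1,-1)$ at $t=0$. Give its edge weight $\frac23$ on $[\frac12,1]$ and $\frac12$ on $[2,3]$. The amplitude falls to $\frac13$ and then to $0$, with events at $t\approx1.41$ and $t\approx3.82$. Continuous communication would leave amplitude $e^{-5/3}\approx0.19$. This exact clearing is what allows $\nu=\beta\ge\alpha(W''_m)/\epsilon$ in Theorem 3.

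## 7. Conclusions

Under periodic undirected interactions, both standard triggers allow average consensus to simulate a counter machine with a fixed number of agents. Persistent excitation yields bounds on the residual disagreement, the rate and the inter-event times, but no algorithm makes those bounds exact for every given schedule and initial state.

The static construction needs exact initial states, while its PSPACE-hard version tolerates timing errors. The dynamic construction needs exact weights and timing but tolerates errors in the initial state. Our results do not settle the corresponding questions for constant undirected weights, or for the worst case over all initial states.
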